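# Incentive-Compatible Classification: Short Proofs and a Tight Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network review one another with real numbers in $[-1,1]$, each writing at most $\Delta$ reviews. A mechanism has to identify the top $\alpha$ fraction, for a fixed $\alpha\in(0,1)$, without letting any agent influence its own classification. Babichenko, Dean and Tennenholtz proved that the best asymptotic quality of such a mechanism, with randomization allowed, lies between $\alpha$ and $(1+\alpha)/2$ when $1\le\Delta=o(n)$. They also proved that ignoring the reviews is optimal when $\Delta$ is large enough.

We give short, self-contained proofs of both theorems. The upper bounds come from one pairing argument, and the non-trivial lower bound from one deterministic cutoff rule. The proofs also give more: the best quality is exactly $\alpha$ when $1\le\Delta=o(n)$, and ignoring the reviews is already optimal when $\Delta\ge\min\{1-\alpha,1/2\}\,n$.

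## 1 Introduction

When authors referee each other's papers, or employees assess their colleagues, a reviewer can move up by marking others down. A classification mechanism is *incentive-compatible* (IC) if its decision about an agent does not depend on the reviews that this agent writes. Babichenko, Dean and Tennenholtz [2] asked how closely an IC mechanism can match the ideal classification, in which the top $\alpha$ fraction of the $n$ agents, ties included, are *worthy*.

The quality of a mechanism is the fraction of agents it classifies correctly minus the fraction it misclassifies, on the worst network, as $n\to\infty$. Let $Q_{\alpha,\Delta}$ be the best quality of a possibly randomized IC mechanism when every agent writes at most $\Delta$ reviews.

### 1.1 Our contribution

We reprove the two main theorems of [2], in the same model and in a stronger form.

| Regime | Theorems 4 and 5 of [2] | This paper |
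|---|---|---|
| Large $\Delta$, $\alpha\ge\frac12$ | $Q_{\alpha,\Delta}=2\alpha-1$ if $\Delta\ge2(1-\alpha)n$ | the same if $\Delta\ge(1-\alpha-o(1))n$ |
| Large $\Delta$, $\alpha<\frac12$ | $Q_{\alpha,\Delta}=0$ if $\Delta=(1-o(1))n$ | the same if $\Delta\ge(\frac12-o(1))n$ |
| $1\le\Delta=o(n)$ | $\alpha\le Q_{\alpha,\Delta}\le\frac{1+\alpha}2$ | $Q_{\alpha,\Delta}=\alpha$ |

(The arXiv version of [2], whose numbering we use, prints the last inequality of its Theorem 5 as an equality. The proof and Figure 1 there show that an inequality is meant.)

For the upper bounds, [2] first reduces to symmetric mechanisms. It then compares two networks for small $\Delta$, and sums inequalities along a chain of networks for large $\Delta$. We replace these three steps by one observation. If an agent's own reviews can flip its worthiness, then its two error probabilities, before and after the flip, add up to one. We find a family of networks that can be almost perfectly paired off in this way for each of many agents, and we average.

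For the lower bound, [2] sorts the agents into three classes. Its deterministic mechanism then splits the borderline class by examining networks in which the reviews of two agents have been overwritten. Our mechanism accepts an agent if fewer than about $(1+\alpha)n/2$ agents come before it in the order of scores, not counting those it reviews. Since the number of worthy agents is between $\alpha n$ and $n$, this amounts to cutting at the midpoint.

### 1.2 Related work

The study of IC (or impartial) selection goes back to Alon et al. [1] and Holzman and Moulin [7]; see [10] for a survey. The closest work to ours is [2], and we know of no other proof of its theorems. We use none of its results, but we borrow the graph underlying our Proposition 7, the use of a cycle to fix scores, and tie-breaking by index. Our other ingredients have two sources.

(a) *Mechanisms that set aside an agent's own votes.* Tamura and Ohseto [11] and Kurokawa et al. [8] enlarge the set of winners or candidates to include agents who could enter it by changing their votes. The mechanisms of [2] are of this kind. So is the deterministic knapsack mechanism of Cembrano, Klimm and Merino [4], which also shifts its cutoff according to the out-degree. Our rule belongs to this family, and what we add is the position of the cutoff.

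(b) *Guessing games.* Pairing configurations that a player cannot tell apart is the standard way to bound success in hat games [3, 12]. Our Lemma 6 applies it to players who wear nonnegative integers whose sum is one of two consecutive values. Hidden numbers with a short list of possible sums appear in the puzzle of Conway and Paterson [5]. For two players, the argument is essentially the consecutive-numbers trick known from Littlewood's card paradox [9] and from the game of guessing the larger number [6].

*Paper organization.* Section 2 gives the model and derives the theorems from their component bounds. Section 3 proves the upper bounds, Section 4 presents the mechanism, and Section 5 describes what remains open.

## 2 Model and main results

A *network* $G$ is a directed graph on $N=\{1,\dots,n\}$, without loops, whose edges have real weights in $[-1,1]$. An edge $(x,y)$ means that $x$ *reviews* $y$. For an integer $\Delta=\Delta(n)$, let $\mathcal G(n,\Delta)$ be the set of networks with all out-degrees at most $\Delta$. We always take $1\le\Delta\le n-1$; larger values add no networks.

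The *score* $s(x)$ is the average weight of the edges entering $x$, or $0$ if there are none. The *rank* $r(x)$ is the number of agents whose score is strictly greater than $s(x)$. Fix $\alpha\in(0,1)$ and put
$$h=\lceil\alpha n\rceil .$$
An agent is *worthy* if $r(x)<\alpha n$, or equivalently $r(x)<h$. The set $I_\alpha(G)$ of worthy agents has at least $h$ members. Throughout, $n$ is large enough that $3\le h\le n-1$.

**Definition 1.** A *mechanism* $M$ assigns to every network $G$ and agent $x$ a probability $M(x,G)$ of accepting $x$. It is *deterministic* if all these probabilities are $0$ or $1$.

**Definition 2.** A mechanism is *IC* if $M(x,G)=M(x,G')$ whenever $G$ and $G'$ have the same edges and differ only in the weights of edges leaving $x$.

The mechanism errs on $x$ with probability $1-M(x,G)$ if $x$ is worthy, and with probability $M(x,G)$ otherwise. Let $\operatorname{err}(M,G)$ be the sum of these probabilities over all agents. The *coincidence* and the *quality* are
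$$\mathcal C(M,G)=1-\frac2n\operatorname{err}(M,G),\qquad Q_{\alpha,\Delta}(M)=\liminf_{n\to\infty}\ \inf_{G\in\mathcal G(n,\Delta)}\mathcal C(M,G).$$
Finally, $Q_{\alpha,\Delta}$ is the supremum of $Q_{\alpha,\Delta}(M)$ over IC mechanisms. Our estimates hold for every large $n$, so the theorems are unchanged if $\liminf$ is replaced by $\limsup$.

### 2.1 Main results

The baseline, as in [2], is given by two mechanisms that ignore the reviews.

**Proposition 3.** $Q_{\alpha,\Delta}\ge\max\{2\alpha-1,0\}$.

*Proof.* Accepting everyone makes at most $(1-\alpha)n$ errors. Accepting each agent with probability $1/2$ makes $n/2$ errors in expectation. Both mechanisms are IC. ∎

For large $\Delta$ the baseline cannot be improved.

**Theorem 4.**

(a) If $\alpha\ge\frac12$ and $\Delta\ge(1-\alpha-o(1))n$, then $Q_{\alpha,\Delta}=2\alpha-1$.

(b) If $\alpha<\frac12$ and $\Delta\ge(\frac12-o(1))n$, then $Q_{\alpha,\Delta}=0$.

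*Proof.* Proposition 3 gives the lower bounds. Proposition 8 gives the upper bounds, since its parameter $b$ satisfies $b/n\to1-\alpha$ in (a) and $b/n\to\frac12$ in (b). ∎

For sublinear $\Delta$ the reviews are useful, and we determine the best quality.

**Theorem 5.** If $1\le\Delta=o(n)$, then $Q_{\alpha,\Delta}=\alpha$, and a deterministic IC mechanism attains this value.

*Proof.* Combine Propositions 7 and 9. ∎

## 3 Impossibilities

Suppose that each of $k$ agents controls one number, and that their worthiness turns on the sign of the sum. The next lemma shows that, in the worst case, an IC mechanism misclassifies about half of them or more. We write $\Sigma w$ for the sum of the coordinates of a vector $w$.

**Lemma 6.** Let $K$ be a set of $k\ge1$ agents. For $w\in(-1,1)^K$, let $G_w$ be networks with a common edge set, such that for every $x\in K$:

1. changing $w_x$ changes only weights of edges leaving $x$;
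2. if $\Sigma w<0<\Sigma w'$, then $x$ is worthy in exactly one of $G_w$ and $G_{w'}$.

Then for every IC mechanism $M$ there is a $w$ with $\mathcal C(M,G_w)\le1-(k-1)/n$.

*Proof.* Let $Z_L$ be the set of vectors of nonnegative integers, indexed by $K$, with sum $L$. To each $z\in Z_L\cup Z_{L+1}$ attach the network $G_w$ with
$$w_x=\frac1{L+1}\left(z_x-\frac{L+1/2}{k}\right)\in(-1,1).$$
Then $\Sigma w<0$ for $z\in Z_L$, and $\Sigma w>0$ for $z\in Z_{L+1}$.

Fix $x\in K$, and pair each $z\in Z_L$ with the vector in $Z_{L+1}$ obtained by adding $1$ to $z_x$. These $|Z_L|$ pairs are disjoint. In the two networks of a pair, $x$ is accepted with the same probability, by condition 1 and IC. By condition 2 it is worthy in exactly one of them. So its two error probabilities add up to $1$.

Summing over the pairs and over $x\in K$, the average of $\operatorname{err}(M,G_w)$ over $Z_L\cup Z_{L+1}$ is at least
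$$\frac{k\,|Z_L|}{|Z_L|+|Z_{L+1}|}.$$
Since $|Z_L|=\binom{L+k-1}{k-1}$ is a polynomial in $L$, this tends to $k/2$ as $L\to\infty$. Hence some $w$ has $\operatorname{err}(M,G_w)\ge(k-1)/2$, which is the claim. ∎

We apply the lemma twice. In the first application, the sum decides whether one agent overtakes a large tied group.

**Proposition 7.** For every IC mechanism $M$ there is a network $G\in\mathcal G(n,1)$ with $\mathcal C(M,G)\le(h+1)/n$. Hence $Q_{\alpha,\Delta}\le\alpha$ for every $\Delta\ge1$.

*Proof.* Put $h-1$ agents on a directed cycle with all weights $1$. Let $v$ be another agent, and let $K$ consist of the remaining $n-h$ agents. In $G_w$, each $x\in K$ reviews $v$ with weight $w_x$.

The agents on the cycle have score $1$, those in $K$ have score $0$, and $s(v)=\Sigma w/|K|$. So every agent in $K$ has rank $h-1$ and is worthy if $\Sigma w<0$, and has rank $h$ and is unworthy if $\Sigma w>0$. Apply Lemma 6 with $k=n-h$. ∎

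In the second application, the sum decides which of two groups is ahead.

**Proposition 8.** Let $b=\min\{\Delta,\ n-h,\ \lfloor n/2\rfloor-1\}$. For every IC mechanism $M$ there is a network $G\in\mathcal G(n,\Delta)$ with $\mathcal C(M,G)\le1-(2b-1)/n$.

*Proof.* Take disjoint sets $A,B$ of $b$ agents each, and put the other $n-2b\ge2$ agents on a directed cycle. Give weight $1$ to $c=\max\{0,h-b\}$ edges of the cycle and weight $-1$ to the rest. There are enough edges because $b\le n-h$.

Let $K=A\cup B$. In $G_w$, each $x\in A$ reviews all of $B$ with weight $w_x$, and each $x\in B$ reviews all of $A$ with weight $-w_x$. All out-degrees are at most $\Delta$. The agents in $A$ share a score $s_A\in(-1,1)$, those in $B$ share a score $s_B\in(-1,1)$, and
$$s_B-s_A=\Sigma w/b .$$
Thus, when $\Sigma w\ne0$, its sign decides which group has the higher score. The agents in the higher group have rank $c<h$ and are worthy. Those in the lower group have rank $c+b\ge h$ and are unworthy. Apply Lemma 6 with $k=2b$. ∎

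## 4 Non-trivial mechanism

**Proposition 9.** There is a deterministic IC mechanism $M$ such that, for every $G\in\mathcal G(n,\Delta)$,
$$\mathcal C(M,G)\ge\alpha-\frac{\Delta+1}{n}.$$

*Proof.* List the agents by decreasing score, breaking ties by index, and put $t=\lfloor(n+h-\Delta)/2\rfloor$. The rule is:

> Accept $x$ if and only if fewer than $t$ of the agents that $x$ does not review come before $x$ in the list.

The weights chosen by $x$ affect neither its own score nor the score of an agent it does not review. So the rule is IC.

Let $P_i$ be the set of the first $i$ agents in the list, with $P_i=N$ for $i>n$, and let $S$ be the accepted set. The rule disregards at most $\Delta$ predecessors of any agent, so
$$P_t\subseteq S\subseteq P_{t+\Delta}.$$
Ranks do not decrease along the list, so $I_\alpha(G)=P_j$ for some $j\ge h$.

If $j\ge t$, then $S$ and $P_j$ both contain $P_t$, and there are at most $n-t$ errors. If $j<t$, then both contain $P_h$ and are contained in $P_{t+\Delta}$, and there are at most $t+\Delta-h$ errors. By the choice of $t$, each of these bounds is at most $(n-h+\Delta+1)/2$. Therefore $\mathcal C(M,G)\ge(h-\Delta-1)/n$, and $h\ge\alpha n$. ∎

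Up to the rounding term $1/n$, this is the guarantee of the randomized mechanism in [2, Proposition 13]. The deterministic guarantee in [2, Proposition 12] is $\alpha-3\Delta/n$, for $\Delta\le\frac13\min\{\alpha,1-\alpha\}\,n$.

## 5 Conclusions

One pairing argument and one cutoff rule give both main theorems of [2], with two refinements.

1. For $1\le\Delta=o(n)$ the best quality is $\alpha$. Randomization does not improve it, and the upper bound already holds with one review per agent.
2. For $\alpha\ge\frac12$, ignoring the reviews becomes optimal at $\Delta\sim(1-\alpha)n$. This constant is sharp: if $\Delta\le\delta n$ for a fixed $\delta<1-\alpha$, Proposition 9 gives quality at least $\alpha-\delta>2\alpha-1$.

When $\Delta/n\to\delta$ with $0<\delta<\min\{1-\alpha,\frac12\}$, our propositions give
$$\max\{\alpha-\delta,\,0\}\le Q_{\alpha,\Delta}\le\min\{\alpha,\,1-2\delta\},$$
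and we leave the exact value open.

Lemma 6 uses finely spaced weights, which the model allows. We make no claim about the improved upper bounds when reviews come from a fixed finite scale; the large-$\Delta$ argument of [2] needs only the weights $0$ and $1$. We have also not treated the two alternative coincidence measures in the appendix of [2].
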